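# Optimising the Action Prior *is* Intractable: Tight Bounds for Information-Limited Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study planning in a known tabular MDP when the agent pays $\beta$ per bit of mutual information between states and actions. Equivalently, the agent solves KL-regularised RL and also optimises its action prior. Existing algorithms guarantee only stationary points, and it has been open how closely the global optimum can be approached efficiently. With $A$ actions, the uniform prior of maximum-entropy RL loses at most $\beta\log A$. We prove that this guarantee is optimal: for every $\alpha\in(0,1)$, error $(1-\alpha)\beta\log A$ is unattainable in quasi-polynomial time unless NP has quasi-polynomial algorithms. That error is attainable in time $2^{\tilde O(A^\alpha)}$ times a polynomial, and under the Exponential Time Hypothesis the exponent $\alpha$ cannot be lowered. The lower bounds extend to transfer-entropy costs of every fixed order. In contrast, if the prior remembers all past actions, error $\varepsilon\beta\log A$ is attainable in polynomial time for every fixed $\varepsilon>0$.

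## 1 Introduction

In this work, we determine the approximability of *information-limited planning*, the problem of maximising reward minus a price on the information that actions carry about states. The objective appears as mutual-information regularisation in reinforcement learning [1–3], as policy compression in cognitive science [4, 5], and as rational inattention or transfer-entropy regularisation in control and economics [6–8]. In each case the agent pays for deviating from an action prior that is fitted to its own behaviour. The variants differ in what the prior may remember (see table 1).

**Table 1:** Our results, for fixed $\alpha,\varepsilon\in(0,1)$ and fixed $k$. Times omit polynomial factors. The lower bounds assume the Exponential Time Hypothesis and hold for all $\alpha'\in(0,\alpha)$.

| The prior sees | Information cost | Error | Time |
|---|---|---|---|
| Nothing | Mutual information | $(1-\alpha)\beta\log A$ | At most $2^{\tilde O(A^\alpha)}$, more than $2^{A^{\alpha'}}$ |
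| Time and the last $k$ actions | Transfer entropy | $(1-\alpha)\beta\log A$ | More than $2^{A^{\alpha'}}$ |
| All past actions | Directed information | $\varepsilon\beta\log A$ | Polynomial |

For a fixed prior, soft value iteration solves the problem [9]. For a fixed policy, the best prior is the policy's action marginal. Standard methods alternate between these steps, and the available guarantees stop at stationary points [7]. To our knowledge, it has remained open whether any efficient algorithm comes close to the global optimum.

Consider a dispatcher who routes a job to a station and then repeatedly presses that station's button. Jobs of one type can go to station $a$ or $b$, and equally frequent jobs of another type can go to $b$ or $c$. If all jobs go to $b$, pressing the right button requires no information. If they go to $a$ and $c$, it requires one bit per step. Yet the second habit sustains itself: its prior puts no weight on $b$, so planning against that prior never discovers $b$. Finding a cheap habit therefore requires coordinating choices across many states. We show that a cheap habit can be forced to encode a satisfying assignment of a formula, in such a way that nearly all $\log A$ bits are needed when no such assignment exists.

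In section 2 we define the objectives and state the results we borrow. In section 3.1 we give an algorithm that trades time for accuracy. Sections 3.2 and 3.3 contain our main contribution, the matching lower bound. In section 3.4 we show that long memory removes the obstruction.

## 2 Background

### 2.1 Information-Limited Planning

All logarithms are in base two.

**Definition 1 (Instance).** An instance consists of a set $\mathcal S$ of $S$ states, a set $\mathcal A$ of $A\ge2$ actions available in every state, a transition kernel, a reward $r:\mathcal S\times\mathcal A\to[0,1]$, an initial law $\mu_0$, a discount $\gamma\in(0,1)$ and a price $\beta>0$. All numbers are rational. The size $N$ is the bit length of the instance plus $\lceil1/(1-\gamma)\rceil$.

A policy $\pi$ has occupancy measure $d^\pi(s,a)=(1-\gamma)\sum_t\gamma^t\Pr(s_t=s,a_t=a)$. We write $\rho^\pi$ for its action marginal.

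**Definition 2 (Objectives).** For a stationary policy, the *mutual-information objective* is
$$F(\pi)=\langle d^\pi,r\rangle-\beta I_{d^\pi}(s;a).$$
For any history-dependent policy and $k\in\{0,1,\dots,\infty\}$, let $M_t$ be the last $\min(k,t)$ actions before time $t$. The *transfer-entropy objective of order $k$* is
$$F_k(\pi)=(1-\gamma)\sum_{t\ge0}\gamma^t\big(\mathbb E\,r(s_t,a_t)-\beta I(s_t;a_t\mid M_t)\big).$$
Their suprema are $\mathrm{OPT}$ and $\mathrm{OPT}_k$.

An algorithm has *error* $E$ if it returns a number between the optimum minus $E$ and the optimum. A tabulated near-optimal policy yields such a number by evaluation, so our lower bounds also apply to finding policies. Our algorithms return a policy as well as a number.

### 2.2 Freezing the Prior

For a stationary $\pi$ and a prior $\rho\in\Delta(\mathcal A)$ of full support, define
$$J(\pi,\rho)=\langle d^\pi,r\rangle-\beta\,\mathbb E_{s\sim d^\pi}\mathrm{KL}(\pi(\cdot|s)\,\|\,\rho)=F(\pi)-\beta\,\mathrm{KL}(\rho^\pi\|\rho).\tag{1}$$
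Soft value iteration maximises $J(\cdot,\rho)$ to accuracy $\xi$ in time polynomial in $N$, $\log(1/\xi)$ and the bit length of $\rho$ [9].

A policy that is optimal against its own marginal is a mean-field equilibrium. For concave utilities of $d^\pi$, every equilibrium is globally optimal [10]. Here the utility contains the convex term $-\beta H(\rho^\pi)$, so that result does not apply. We have only the following baseline.

**Lemma 3.** *Every stationary $\pi$ satisfies $F(\pi)\le F_k(\pi)$ for all $k$. A maximiser of $J(\cdot,\mathrm{uniform})$ is within $\beta\log A$ of optimal for $F$ and for every $F_k$.*

*Proof.* For stationary $\pi$,
$$I(s_t;a_t|M_t)=H(a_t|M_t)-H(a_t|s_t)\le\mathbb E\log\frac{\pi(a_t|s_t)}{\rho^\pi(a_t)}.$$
The discounted average of the right side is $I_{d^\pi}(s;a)$, which proves the first claim. For the second, every optimum is at most $\max_\pi\langle d^\pi,r\rangle$, while $F(\pi)\ge J(\pi,\mathrm{uniform})\ge\langle d^\pi,r\rangle-\beta\log A$. ∎

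### 2.3 Tools from Complexity Theory

Let QP be the class of problems solvable in deterministic time $2^{\mathrm{polylog}}$ in the input size. The Exponential Time Hypothesis (ETH), together with sparsification [11], implies that 3-SAT with $n_0$ clauses cannot be decided in time $2^{o(n_0)}$.

**Theorem 4 (Quasi-linear PCP [12]).** *There are a constant $c_0>0$ and a polynomial-time map from 3-CNFs with $n_0$ clauses to 3-CNFs with at most $n=n_0\,\mathrm{polylog}(n_0)$ variables and clauses, with the following property. Satisfiable inputs have satisfiable outputs. For unsatisfiable inputs, every assignment violates at least a $c_0$ fraction of the output's clauses.*

We call formulas of the second kind *far from satisfiable*.

**Theorem 5 (Guruswami, Umans and Vadhan [13]).**

*(a) Let $q$ be a power of two, let $b,m\ge1$, and put $\Sigma=\mathbb F_q^m$. There are explicit $\mathbb F_2$-linear maps $\Phi_y:\Sigma^b\to\Sigma$, indexed by $y\in\mathbb F_q$, such that every $B\subseteq\Sigma^b$ with $|B|\le2^m$ satisfies*
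$$\mathbb E_y|\Phi_y(B)|\ge(1-bm^2/q)\,|B|.$$

*(b) For $\nu\ge2\lambda$ and $\delta>0$, there is an explicit map $\mathrm{Ext}:\{0,1\}^\nu\times\{0,1\}^\sigma\to\{0,1\}^\lambda$ with $\sigma=O(\log(\nu/\delta))$ and the following property. If $z$ is uniform on a set of size at least $2^{2\lambda}$ and $\omega$ is an independent uniform seed, then $\mathrm{Ext}(z,\omega)$ is within total variation $\delta$ of uniform.*

Part (a) is their expander with exponent base $h=2$. It views the input as a polynomial $f$ of degree below $bm$ and outputs $\big((f^{2^i}\bmod E)(y)\big)_{0\le i<m}$, where $E$ is irreducible of degree $bm$. It is linear because squaring is additive in characteristic two, as observed by Cheraghchi [14].

## 3 The Complexity of Information-Limited Planning

**Theorem 6 (Main result).** *Fix $\alpha\in(0,1)$ and a finite $k$. Consider achieving error $(1-\alpha)\beta\log A$.*

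1. *For $F$, time $2^{O(A^\alpha\log A)}\,\mathrm{poly}(N)$ suffices.*
2. *For both $F$ and $F_k$, time $2^{\mathrm{polylog}N}$ does not suffice unless $\mathrm{NP}\subseteq\mathrm{QP}$.*
3. *Under ETH, for both $F$ and $F_k$, time $2^{A^{\alpha'}}2^{\mathrm{polylog}N}$ does not suffice for any $\alpha'\in(0,\alpha)$.*

*The lower bounds hold with rewards in $\{0,1\}$ and $1/(1-\gamma)\le\mathrm{polylog}N$.*

### 3.1 Searching over Priors

The upper bound uses a standard covering of the simplex by add-one estimates.

**Proposition 7.** *For every integer $w\ge1$ and every $\xi\in(0,1)$, error $\beta\log(1+A/w)+\xi$ for $F$ is attainable in time $\binom{A+w}{w}\mathrm{poly}(N,\log w,\log(1/\xi))$.*

*Proof.* For each $x\in\mathbb Z_{\ge0}^{\mathcal A}$ with $\|x\|_1\le w$, define
$$\rho_x(a)=\frac{x_a+1}{\|x\|_1+A}.$$
Maximise $J(\cdot,\rho_x)$ for every $x$ and keep the best result. By (1), the value of $J$ is a lower bound on $F$ of the returned policy.

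Now take any stationary $\pi$ and set $x_a=\lfloor w\rho^\pi(a)\rfloor$. Then $\rho_x\ge\frac{w}{w+A}\rho^\pi$ coordinatewise. Hence (1) gives $J(\pi,\rho_x)\ge F(\pi)-\beta\log(1+A/w)$. ∎

### 3.2 A Game with a Hard-to-Compress Outcome

We construct a short game between an agent and chance. If a formula is satisfiable, the agent can confine the outcome to roughly $n$ values. If the formula is far from satisfiable, the outcome almost always avoids any given set of a much larger polynomial size.

The round structure follows sum-check and folding protocols [15, 16], and the random probe follows out-of-domain sampling [17]. We fold with the maps of theorem 5(a). They let us handle sets of outcomes far larger than the number of possible folding challenges.

**Parameters.** Fix $\varepsilon\in(0,1)$, a rational $C>1$ and a finite $k$. Let $\varphi$ have at most $n$ variables and clauses, with three literals per clause, and let $n$ be sufficiently large. Set
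$$\lambda=\lceil C\log n\rceil,\quad A=2^\lambda,\quad m=(k+3)\lambda,\quad\theta=2/m^3,$$
$$K=\lceil8/\varepsilon\rceil,\quad b=m^K,\quad D=\lceil\log n/\log b\rceil.$$
Let $q$ be the power of two in $[bm^6,2bm^6)$. Since $m^D\le mn^{1/K}$ and $q\le m^{K+7}$,
$$q^D\le m^{K+7}n^{1+7/K}\le2^m,\qquad A^{k+2}\theta^{-D}<2^m,\qquad D\le m.\tag{2}$$

Identify $\Sigma$ with $\mathbb F_2^\ell$, where $\ell=m\log q$. Let $\mathbb F$ be the field with $2^{(q+3)m}$ elements, so that $\Sigma\subset\mathbb F^\ell$. Each $\Phi_y$ is a binary matrix and therefore also maps $(\mathbb F^\ell)^b$ to $\mathbb F^\ell$.

**Tables.** A *level-$j$ table* is a map $g:[b]^{D-j}\to\Sigma$. In particular, a level-$D$ table is a single symbol. For $j<D$, the *slices* $g^c=g(c,\cdot)$ and the *folds*
$$g_y(z)=\Phi_y\big(g^1(z),\dots,g^b(z)\big)$$
are tables of level $j+1$. We identify the variables of $\varphi$ with distinct points of $[b]^D$. A level-0 table encodes the assignment given by the first bits of its entries.

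**Probes.** A *probe* is a tuple $\zeta=(\zeta_1,\dots,\zeta_D)$ of vectors in $\mathbb F^b$. Its value on a level-$j$ table is
$$g[\zeta]=\sum_{z_{j+1},\dots,z_D}g(z_{j+1},\dots,z_D)\prod_{i>j}\zeta_i(z_i)\ \in\mathbb F^\ell.$$
A probe made of unit vectors reads one entry. By linearity,
$$g[\zeta]=\sum_c\zeta_{j+1}(c)\,g^c[\zeta],\qquad g_y[\zeta]=\Phi_y\big(g^1[\zeta],\dots,g^b[\zeta]\big).\tag{3}$$

We first show that folding rarely merges tables, however long the tables are.

**Lemma 8.**

*(i) If $B$ is a set of at most $2^m$ level-$j$ tables and $j<D$, then $\mathbb E_y|\{g_y:g\in B\}|\ge(1-\theta)|B|$.*

*(ii) If $Y\subseteq\mathbb F_q$ and $|Y|\ge2\theta q$, then $u\mapsto(\Phi_yu)_{y\in Y}$ is injective on $(\mathbb F^\ell)^b$.*

*Proof.* Put $\eta=m^{-4}$, so that $bm^2/q\le\eta$ and $\theta=2\eta m$.

(i) View a table as a word over the alphabet $\Sigma^b$, on which $\Phi_y$ acts letter by letter. We prove by induction on the word length that
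$$\mathbb E_y|\Phi_y(B)|\ge(1-2\eta\log|B|)\,|B|\qquad\text{whenever }1\le|B|\le2^m.$$
Length zero is trivial. Otherwise, partition $B$ by first letter into classes $B_1,B_2,\dots$ of non-increasing size, with first letters $x_1,x_2,\dots$. Say that class $i$ *collides* if $\Phi_yx_i=\Phi_yx_{i'}$ for some $i'<i$, and let $f_i$ be the probability of this event.

We have $f_1=0$. For $t\ge2$, theorem 5(a) applied to $\{x_1,\dots,x_t\}$ gives $\sum_{i\le t}f_i\le\eta t\le2\eta(t-1)$. As the class sizes are non-increasing, summation by parts yields
$$\sum_if_i|B_i|\le2\eta\sum_{i\ge2}|B_i|.$$
Classes that do not collide have disjoint images. Applying the induction hypothesis to each class, with its first letter deleted, gives
$$\mathbb E_y|\Phi_y(B)|\ge\sum_i(1-2\eta\log|B_i|)|B_i|-2\eta\sum_{i\ge2}|B_i|.$$
The claim follows because $\log|B_i|+1\le\log|B|$ for $i\ge2$.

(ii) Apply theorem 5(a) to $\{0,u\}$ for a nonzero $u\in\Sigma^b$. It shows that $\Phi_yu=0$ for at most $2\eta q<|Y|$ values of $y$. The stacked matrix therefore has full column rank over $\mathbb F_2$, and hence over $\mathbb F$. ∎

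**Definition 9 (The game).** All moves are public. Let $R=\lceil2m/c_0\rceil$.

1. Chance draws $R$ independent uniform clauses and a uniform probe $\zeta^0$. Let $\zeta^1,\dots,\zeta^{3R}$ be the probes that read the variables of these clauses.
2. The agent announces *claims* $v^0\in\mathbb F^\ell$ and $v^1,\dots,v^{3R}\in\Sigma$. We check that each drawn clause is satisfied by the first bits of its three claims.
3. In round $j=1,\dots,D$, the agent announces $u^i\in(\mathbb F^\ell)^b$ for every $i=0,\dots,3R$. We check that $\sum_c\zeta^i_j(c)\,u^i_c=v^i$. Chance then draws a uniform $y_j\in\mathbb F_q$, and each claim $v^i$ is replaced by $\Phi_{y_j}u^i$.
4. We check that all final claims equal a single symbol $v\in\Sigma$. If every check has passed, the outcome is $Z=(y_1,\dots,y_D,v)$. Otherwise chance draws $Z$ uniformly from $\mathbb F_q^D\times\Sigma$.

A full transcript has $\mathrm{polylog}(n)$ bits.

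**Lemma 10.**

*(i) If $\varphi$ is satisfiable, some deterministic strategy confines $Z$ to at most $q^D$ values.*

*(ii) If $\varphi$ is far from satisfiable, then $\Pr(Z\in T)\le1/m$ for every strategy and every set $T$ with $|T|\le A^{k+2}$.*

*Proof.* For (i), start with a table that encodes a satisfying assignment. Report the true probe values of the table and its slices, and fold the table after each $y_j$. All checks pass by (3), and $v$ depends only on $y_1,\dots,y_D$.

For (ii), we work backwards from $T$ to the tables that could explain the agent's play.

*Step 1: few tables are feasible.* For $p\in\mathbb F_q^D$, let $\Lambda_p=\{v:(p,v)\in T\}$. For $p\in\mathbb F_q^j$ with $j<D$, let
$$\Lambda_p=\{\text{level-}j\text{ tables }g:\ g_y\in\Lambda_{py}\text{ for at least }2\theta q\text{ values of }y\}.$$
These sets depend only on $T$. We claim that $|\Lambda_p|\le A^{k+2}\theta^{-(D-j)}$, which is less than $2^m$ by (2).

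The claim is clear for $j=D$. For $j<D$, choose $B\subseteq\Lambda_p$ of size $\min(|\Lambda_p|,2^m)$. Count the folds inside and outside $\Lambda_{py}$ separately. Lemma 8(i) and backward induction give
$$(1-\theta)|B|\le\mathbb E_y|\{g_y:g\in B\}|\le A^{k+2}\theta^{-(D-j-1)}+(1-2\theta)|B|.$$
Thus $|B|\le A^{k+2}\theta^{-(D-j)}<2^m$, which forces $B=\Lambda_p$.

*Step 2: the random probe detects inconsistency.* A *selection* at a prefix $p$ of length $j<D$ consists of a nonempty $Y\subseteq\mathbb F_q$ and tables $h_y\in\Lambda_{py}$ for $y\in Y$. Call it *consistent* if some level-$j$ table $g$ has $g_y=h_y$ for all $y\in Y$.

Let $Q_Y$ be a binary matrix whose kernel is $\{(\Phi_yu)_{y\in Y}:u\in\Sigma^b\}$. A selection is consistent exactly when $Q_Y(h_y(z))_{y\in Y}=0$ for every $z$. For an inconsistent selection,
$$\zeta\longmapsto Q_Y\big(h_y[\zeta]\big)_{y\in Y}\tag{4}$$
is a nonzero polynomial map of degree at most $D$, because distinct $z$ contribute distinct monomials.

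Call $\zeta^0$ *good* if (4) is nonzero at $\zeta^0$ for every inconsistent selection. There are at most $2^m$ prefixes and at most $2^{mq}$ selections at each. By the Schwartz–Zippel lemma,
$$\Pr(\zeta^0\text{ is not good})\le2^{m+mq}D/|\mathbb F|\le2^{-m}.$$

*Step 3: unexplained claims tend to stay unexplained.* After challenges $p$, call the current claims *explained* if a single $g\in\Lambda_p$ satisfies $g[\zeta^i]=v^i$ for all $i$. Suppose that $\zeta^0$ is good, that the claims are unexplained, and that the next message $(u^i)_i$ passes its check. Let $Y$ be the set of next challenges after which the claims would be explained. We show that $|Y|<2\theta q$.

Assume otherwise. For each $y\in Y$, choose $h_y\in\Lambda_{py}$ with $h_y[\zeta^i]=\Phi_yu^i$ for all $i$. The case $i=0$ shows that (4) vanishes at $\zeta^0$, so this selection is consistent. Take $g$ with $g_y=h_y$ for all $y\in Y$. Then $g\in\Lambda_p$ by definition. By (3),
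$$\Phi_y\big(g^1[\zeta^i],\dots,g^b[\zeta^i]\big)=\Phi_yu^i\qquad\text{for all }y\in Y\text{ and all }i.$$
Lemma 8(ii) gives $g^c[\zeta^i]=u^i_c$ for all $c$ and $i$. The check and (3) now give $g[\zeta^i]=v^i$ for all $i$. So the claims were explained, a contradiction.

*Step 4: total probability.* If the initial claims pass their check and are explained, then some table in $\Lambda_\emptyset$ satisfies all $R$ drawn clauses. This has probability at most $2^m(1-c_0)^R\le2^{-m}$.

If all checks pass and $Z\in T$, then the final claims are explained. If some check fails, the uniform outcome lies in $T$ with probability at most $2^{m-\ell}\le2^{-m}$. Combining these facts with steps 2 and 3,
$$\Pr(Z\in T)\le3\cdot2^{-m}+2\theta D\le1/m.\qquad∎$$

### 3.3 From the Game to an MDP

**Proposition 11 (Information gap).** *From $\varphi$ one can construct, in time $2^{\mathrm{polylog}\,n}$, an MDP with $A=2^\lambda$ actions, rewards in $\{0,1\}$ and $1/(1-\gamma)\le\mathrm{polylog}\,n$, such that for every $\beta\in(0,1/\lambda]$:*

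- *if $\varphi$ is satisfiable, then $\mathrm{OPT}_k\ge\mathrm{OPT}\ge1-\beta(1+\varepsilon)\log n$;*
- *if $\varphi$ is far from satisfiable, then $\mathrm{OPT}\le\mathrm{OPT}_k\le1-\beta(\log A-4)$.*

*Proof.* Let $\mathcal A=\{0,1\}^\lambda$. The MDP has two phases.

In the first phase, the states are the partial transcripts of the game. Each chance move takes one step. The agent writes its messages one bit per step, using the first bit of its action. Every action earns reward 1.

The second phase begins after $Z$ is determined, at a fixed time $\tau\le\mathrm{polylog}\,n$. Take $\mathrm{Ext}$ from theorem 5(b), with outcomes as inputs and $\delta=1/(\lambda+1)$. Its seed length is $\sigma=O(\log\log n)$. At each time $t\ge\tau$ the state is $(Z,e_t)$, where $e_t=\mathrm{Ext}(Z,\omega_t)$ for a fresh uniform seed $\omega_t$. The reward is 1 if $a_t=e_t$ and 0 otherwise.

Set $\gamma=1-1/(\tau\lambda)$, so that $\gamma^\tau\ge1-1/\lambda$. The MDP can be written out in time $2^{\mathrm{polylog}\,n}$.

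*Satisfiable case.* Play the strategy of lemma 10(i) using two fixed actions, and then play $a_t=e_t$. This policy is stationary and always earns reward 1. It uses at most $2+q^D2^\sigma$ actions. By (2), its mutual information is at most
$$\log(2+q^D2^\sigma)\le(1+7/K)\log n+O(\log\log n)\le(1+\varepsilon)\log n.$$

*Far case.* Fix any policy and a time $t\ge\tau$. Write $M=M_t$, and let $\rho_M$ be the conditional law of $a_t$ given $M$. We apply the Gibbs variational inequality conditionally on $(s_t,M)$, and then use $2^{-1/\beta}\le1/A$:
$$\mathbb E\,r(s_t,a_t)-\beta I(s_t;a_t|M)\le\beta\,\mathbb E\log\sum_a\rho_M(a)2^{r(s_t,a)/\beta}\le1+\beta\,\mathbb E\log\Big(\rho_M(e_t)+\frac1A\Big).\tag{5}$$
The right side equals $1-\beta\lambda+\beta\,\mathbb Ef_M(e_t)$, where
$$f_M(e)=\log(A\rho_M(e)+1)\in[0,\lambda+1].$$
By Jensen's inequality, $f_M$ has mean at most 1 under the uniform law.

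For each value of $M$, define
$$T_M=\{z:\ \mathbb E_\omega f_M(\mathrm{Ext}(z,\omega))>2\}.$$
If $|T_M|\ge A^2$, then theorem 5(b) bounds the average of this expectation over $T_M$ by $1+(\lambda+1)\delta=2$, which is impossible. So $T=\bigcup_MT_M$ has at most $A^{k+2}$ elements.

The set $T$ depends on the policy and on $t$, but not on the realised trajectory. Lemma 10(ii) therefore applies. Since $\omega_t$ is independent of $(Z,M)$,
$$\mathbb Ef_M(e_t)\le2+(\lambda+1)\Pr(Z\in T)\le3.$$
Each step $t\ge\tau$ thus contributes at most $1-\beta(\lambda-3)$, and each earlier step contributes at most 1. Hence
$$F_k\le1-\gamma^\tau\beta(\lambda-3)\le1-\beta(\lambda-4).$$
In both cases, lemma 3 gives $\mathrm{OPT}\le\mathrm{OPT}_k$. ∎

*Proof of theorem 6.* For part 1, suppose first that $A^{1-\alpha}\ge4$. Apply proposition 7 with $w=\lceil4A^\alpha\rceil$ and $\xi=\min(\beta,1/2)$. Then $\log(1+A/w)\le(1-\alpha)\log A-1$ and $\binom{A+w}{w}\le(A+1)^w$. For the finitely many remaining values of $A$, take $w$ to be a large constant and $\xi$ to be a small constant multiple of $\min(\beta,1)$.

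For parts 2 and 3, fix $\alpha'\in(0,\alpha)$. Choose a rational $C\in(1/\alpha,1/\alpha')$ and then $\varepsilon\in(0,1)$ with $1+\varepsilon<\alpha C$. Given a formula with $n_0$ clauses, apply theorem 4 and then proposition 11 with $\beta=1/\lambda$. The optima in the two cases differ by at least
$$\beta\big(\lambda-4-(1+\varepsilon)\log n\big),$$
which exceeds $(1-\alpha)\beta\lambda+\beta$ for large $n$. An algorithm with the stated error therefore decides the formula.

Since $N\le2^{\mathrm{polylog}\,n_0}$, part 2 follows. Since $A^{\alpha'}=O(n^{C\alpha'})=o(n_0)$, so does part 3. ∎

Taking $C$ large and $\beta=1/\log A$ gives another form of the result. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no efficient algorithm distinguishes $\mathrm{OPT}\ge0.99$ from $\mathrm{OPT}\le0.01$, although $\mathrm{OPT}$ always lies in $[0,1]$.

### 3.4 Priors with Long Memory

Our hard instances rely on the prior remembering too little to learn $Z$. Some such restriction is necessary. To show this, we adapt Gallager's device for finite-state channels [18], which pays $\log S$ bits per block for not knowing the block's initial state.

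**Theorem 12.** *Let $L\ge1$, $L-1\le k\le\infty$ and $\xi\in(0,1)$. For $F_k$, error $\beta(\log S)/L+\xi$ is attainable in time $\mathrm{poly}(N,A^L,\log(1/\xi))$. In particular, for $F_\infty$ and $\varepsilon\in(0,1)$, error $\varepsilon\beta\log A$ is attainable in time $N^{O(1/\varepsilon)}$.*

*Proof.* For a history-dependent policy $\pi$ and a prior $\rho$ that sees all past actions, put
$$c_t=r(s_t,a_t)-\beta\log\frac{\pi(a_t\mid s_{\le t},a_{<t})}{\rho(a_t\mid a_{<t})},\qquad G(\pi,\rho)=(1-\gamma)\sum_t\gamma^t\,\mathbb Ec_t.$$
Let $W(\mu)\in[0,1]$ be the supremum of $G$ from the initial law $\mu$. We use two comparisons.

First, suppose that $\rho$ depends only on $(t,M_t)$. Then $F_k(\pi)\ge G(\pi,\rho)$, because $H(a_t|M_t)\le-\mathbb E\log\rho(a_t|a_{<t})$ and $H(a_t|s_t,M_t)\ge H(a_t|s_{\le t},a_{<t})$.

Second, $\mathrm{OPT}_k\le W(\mu_0)$. Given $\pi$, let $\pi'$ play the conditional law of $a_t$ given $(s_t,M_t)$ under $\pi$. By induction on $t$, both policies give $(s_t,M_t,a_t)$ the same law. If $\rho$ is the conditional law of $a_t$ given $M_t$, then $G(\pi',\rho)=F_k(\pi)$.

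For $U\in\mathbb R^{\mathcal S}$, define the *block problem*
$$(\mathcal BU)(\mu)=\max_{\pi,\rho}\ \mathbb E_\mu\Big[(1-\gamma)\sum_{t<L}\gamma^tc_t+\gamma^LU(s_L)\Big].$$
Identify states with point masses. On $\mathbb R^{\mathcal S}$, the operator $\mathcal B$ is a monotone $\gamma^L$-contraction, with fixed point $U^*$. After any history that ends in $s_L$, the continuation of a pair $(\pi,\rho)$ is an admissible pair started from $s_L$. Thus $W\le\mathcal BW$ at every initial law, and consequently $W(\mu_0)\le(\mathcal BU^*)(\mu_0)$.

Play the optimiser of $(\mathcal BU^*)(\mu_0)$ in the first block. In each later block, play the optimiser $(\pi^s,\rho^s)$ for the block's initial state $s$. When charged against these priors, the resulting policy has value $(\mathcal BU^*)(\mu_0)$.

The priors $\rho^s$ depend on the state, so they are not admissible. View them as laws on $\mathcal A^L$, and replace them by the mixture $\bar\rho=S^{-1}\sum_s\rho^s$. Its conditional probabilities use only the time and at most $L-1$ past actions. For every prefix of a block,
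$$\log\frac{\rho^s(\text{prefix})}{\bar\rho(\text{prefix})}\le\log S.$$
A sum $\sum_{t<L}\gamma^tx_t$ is a convex combination of the prefix sums of $x$. The replacement therefore costs at most
$$\beta(1-\gamma)\sum_{i\ge1}\gamma^{iL}\log S=\frac{\beta\gamma^L\log S}{1+\gamma+\dots+\gamma^{L-1}}\le\frac{\beta\log S}{L}.$$
The two comparisons now give the error bound. Appendix A.1 shows how to carry out the computation to accuracy $\xi$ in the stated time.

For the last claim, take $L=1+\lfloor2\log S/(\varepsilon\log A)\rfloor$ and $\xi=\varepsilon\min(\beta,1)/2$. Then $A^L\le AS^{2/\varepsilon}$. ∎

## 4 Related Works

Information costs for MDPs were developed by Tishby and Polani [1] and by Rubin et al. [9]. Grau-Moya et al. [2] and Leibfried and Grau-Moya [3] learn the action prior together with the policy, and related objectives model human behaviour [4, 5]. Shafieepoorfard et al. [6] treat steady-state information constraints. Tanaka et al. [7] study finite-horizon transfer-entropy costs, note their nonconvexity, and prove that limit points of an Arimoto–Blahut-type iteration are stationary. Steiner et al. [8] characterise optimal behaviour under perfect recall.

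The closest hardness results concern an infinite price of information. In that limit the problem becomes open-loop planning or the optimisation of a blind stochastic controller, and both are NP-hard [19, 20]. Our results apply when full information costs no more than the range of the reward, and they identify the exact approximation threshold. Among entropy-minimisation problems, minimum entropy set cover has a tight additive threshold of $\log e$ bits [21]. Akshay et al. [22] recently proved constant-gap hardness for keeping the state entropy of an MDP low. Our gap grows with $A$ and covers almost the entire range of the information cost.

Our reduction uses the view of MDPs as games against nature [23], and the game resembles an interactive PCP [24] in which the prior replaces the proof. The use of extractors as samplers is due to Zuckerman [25]. Umans [26] amplified approximation gaps with dispersers in a similar spirit. The induction in lemma 8 is related to tree arguments for interleaved codes [27].

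## 5 Discussion

Learning a prior can save almost $\log A$ bits per step, as the satisfiable instances show. Under our complexity assumptions, no efficient method can guarantee any fixed fraction of that saving, even with the model in hand. Global guarantees for learned priors must therefore use additional structure, such as few actions or long memory. The result also bears on models of bounded rationality: a policy that is cheap to execute may be intractable to find.

**Limitations and Future Work.** Our sharp threshold assumes $\mathrm{NP}\not\subseteq\mathrm{QP}$. Under $\mathrm P\ne\mathrm{NP}$ alone, we prove only that every constant multiple of $\beta$ is out of reach for $F$ (appendix A.2). The hard instances have a polylogarithmic effective horizon and $\beta\le1/\log A$. We do not determine the thresholds for a constant discount or a constant price. The matching time bound in theorem 6 is proved for $F$ only.

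## 6 Conclusion

We have determined the worst-case approximability of planning with a mutual-information cost. The guarantee $\beta\log A$ of the uniform prior cannot be improved efficiently by any constant factor. Under ETH, improving it by $\alpha\beta\log A$ takes time $2^{A^{\alpha\pm o(1)}}$, up to polynomial factors. The lower bound persists for priors with any fixed memory, whereas perfect recall admits a polynomial-time approximation scheme.

## A Appendix

### A.1 Solving the Block Problem

For $\rho\in\Delta(\mathcal A^L)$, let $\psi(\rho)$ be the block objective maximised over $\pi$. Backward soft dynamic programming on the pairs $(s_t,a_{<t})$ computes $\psi(\rho)$ and a maximiser with $\mathrm{poly}(N,A^L)$ arithmetic operations.

The function $\psi$ is concave, by the usual convexity argument for directed information [28]. Represent $\pi$ by the products $\prod_{u\le t}\pi(a_u|s_{\le u},a_{<u})$. These range over a polytope, and the trajectory law is linear in them. The expected information cost up to time $t$ is the KL divergence between the laws of $(s_{\le t},a_{\le t})$ under $\pi$ and under the open-loop policy $\rho$. The second law is linear in $\rho$, so this cost is jointly convex. The discounted cost is a convex combination of these prefix costs. The block objective is therefore jointly concave, and so is its partial maximum $\psi$. The objective is also upper semicontinuous on a compact set, so its maximum is attained.

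For small $\xi'>0$, restrict $\rho$ to have all entries at least $\xi'A^{-L}$. Mixing with the uniform law shows that this loses at most $\beta\log(1/(1-\xi'))$. On the restricted simplex, $\psi$ is Lipschitz with constant $O(\beta A^L/\xi')$. The ellipsoid method [29] therefore maximises it to accuracy $\xi'$ in time $\mathrm{poly}(N,A^L,\log(1/\xi'))$.

Run $O(\log(1/\xi')/(1-\gamma))$ approximate iterations of $\mathcal B$ from zero, and then choose approximate block optimisers. By contraction, the total loss is $O((1+\beta)\xi'/(1-\gamma)^2)$. This is at most $\xi$ for a choice of $\xi'$ with polynomial bit length.

### A.2 Hardness under $\mathrm P\ne\mathrm{NP}$

**Proposition 13.** *For every constant $c$, achieving error $c\beta$ for $F$ is NP-hard.*

*Proof.* We use Label Cover [12, 30]. An instance is a biregular bipartite graph with a map $f_{uv}:\Sigma_1\to\Sigma_2$ on each edge. A labelling satisfies an edge if $f_{uv}$ sends the label of $u$ to the label of $v$. For every $\delta>0$ there are fixed alphabets for which it is NP-hard to distinguish satisfiable instances from those in which every labelling satisfies at most a $\delta$ fraction of the edges.

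Let there be $n$ right vertices. By taking disjoint copies, we may assume $n\ge\max(|\Sigma_1|,4)$. Put $\mathcal A=[n]\times\Sigma_2$, $\lambda=\lceil\log A\rceil$, $\beta=1/\lambda$ and $\gamma=1-1/\lambda$.

The initial state is a uniform left vertex $u$. The first action earns reward 1 and selects a label $x$ through a fixed surjection $\mathcal A\to\Sigma_1$. Chance then picks a uniform neighbour $v$, and the process is absorbed in the state $e=(v,f_{uv}(x))$. There, action $e$ earns reward 1 and all other actions earn 0.

A satisfying labelling gives a policy that always earns reward 1 and uses at most $2n$ actions. Hence $\mathrm{OPT}\ge1-\beta(\log n+1)$.

In the other case, fix a stationary policy and write $e=(v,x')$. Label the left vertices at random according to the policy, and give each right vertex its most likely $x'$. This satisfies an expected fraction $\mathbb E_v\max_{x'}\Pr(x'|v)$ of the edges, so that quantity is at most $\delta$. By Jensen's inequality, $H(e)\ge\log n+\log(1/\delta)$.

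Apply (5) with $k=0$. Since $(\rho+1/A)/2$ is a probability distribution, each step $t\ge1$ contributes at most $1-\beta(H(e)-1)$. Using $H(e)\le\lambda$, we obtain
$$F\le F_0\le1-\beta\big(\log n+\log(1/\delta)-2\big).$$
The gap is at least $\beta(\log(1/\delta)-3)$, which exceeds $c\beta$ for small enough $\delta$. ∎
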